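# Learning Generic Stochastic Finite Automata from Uncalibrated Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert lists the strings of a stochastic language without repetition, and tends to give the likelier ones first. We ask what can be learned when the rule turning probabilities into an order is unknown. The probabilities of a deterministic automaton cannot then be recovered, because a distribution and its powers order the strings alike. We prove that ambiguity removes most of this obstacle. A strongly connected stochastic automaton either has the stationary behaviour of an unambiguous one, or its order leaves finitely many stationary behaviours among strongly connected automata of any given size.

We then give one algorithm, without parameters, that learns almost every automaton with at least two states and two letters from a single list. The expert may distort log-probabilities by an unknown increasing function with slopes between 1 and a constant, and may add independent noise of an unknown common law with exponential tails. Total variation error $\varepsilon$ is reached with data and time polynomial in $1/\varepsilon$. The degree of the polynomial depends on the target and on the expert.

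**Keywords:** grammatical inference, learning from experts, hidden Markov models, ordinal data, unambiguous automata.

## 1 Introduction and Related work

Regular languages cannot be identified from positive examples in arbitrary order [Gol67]. The usual remedy is to assume that the examples are drawn independently from a stochastic automaton. Stochastic deterministic finite automata (sdfa) can then be inferred by state merging [CO94, RST95, CT04]. Non deterministic ones, that is hidden Markov models, can be inferred by spectral methods under non degeneracy conditions [MR06, HKZ12], or from conditional sampling queries [LM24]. All these methods start by measuring probabilities.

De la Higuera [Hig98] pointed out that a human source provides no frequencies. Each example is given once, and the information lies in the order. He modelled such an expert by sampling without replacement, and gave identification algorithms for restricted classes of sdfa. He asked for better identifiability conditions and for polynomial bounds on the data. Non deterministic automata were left aside.

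In that model $w$ precedes $w'$ with probability exactly $p(w)/(p(w)+p(w'))$, and the algorithms invert this formula. The expert is thus assumed to be perfectly calibrated, which is a great deal to ask of a person. We drop this assumption. Our main example is an expert who proceeds as follows, with $\varphi$ and the law of the noise hidden from the learner:

1. Give each string $w$ the score $\varphi(\log p(w))+\xi_w$, where $\varphi$ is increasing and $\xi_w$ is noise.
2. List the strings by decreasing score.

The problem now looks hopeless, since such an expert cannot separate $p$ from a distribution proportional to $p^\beta$. Our main point is that the exponent is usually fixed by the requirement that the distribution be finite state. We prove three theorems.

- **Theorem 1** covers all strongly connected automata and a very wide class of experts, called faithful. Unless the $n$-state target is essentially unambiguous, a strongly connected $n'$-state automaton can explain the same list only with $\beta=i/j$, where $1\le i<n'$ and $1\le j<n$.
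- **Theorem 2** shows that for a generic strongly connected target, and $n'\le n$, only $\beta=1$ is possible. Given $n$ and a lower bound on the connectivity, the stationary behaviour can be learned in the limit from any faithful expert.
- **Theorem 3** is the main result. A positive generic target, including its initial and final probabilities, is learned to accuracy $\varepsilon$ from $\varepsilon^{-C}$ strings of any noisy expert (Definition 2). The algorithm knows only the alphabet. The constant $C$ depends on the target and on the expert.

We know of no earlier result recovering a hidden Markov model from uncalibrated order. Hsiung *et al.* [HBC23] learn from comparisons, but they use active queries and their machines are deterministic with finitely many outputs. Mathematically the closest work concerns what the spectral radii of matrix products determine. It includes the rigidity theorems of Bridgeman *et al.* [B&al15] for Anosov representations and Theorem 9 of Morris [Mor18] on equilibrium states, of which our Lemma 1 is a variant. We also use ideas of Bell and Smertnig [BS21] on unambiguous automata. Other borrowings are credited where they occur.

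Section 2 gives the definitions and shows that order determines growth rates up to an exponent. Section 3 determines the possible exponents. Section 4 gives the algorithm and its analysis. We end with open problems.

## 2 Preliminaries

Let $X$ be a finite alphabet and $\lambda$ the empty string. A *weighted automaton* with $n$ states consists of a real row vector $\alpha$, real $n\times n$ matrices $M_\sigma$ for $\sigma\in X$, and a real column vector $\eta$. It computes the series $f(w)=\alpha M_w\eta$, where $M_w$ is the product of the matrices of the letters of $w$.

The *dimension* of a series is the least number of states needed to compute it. It equals the rank of the Hankel matrix $(f(uv))_{u,v}$ [BR11]. An automaton is *trim* if every state lies on an accepting path. It is *unambiguous* if every string labels at most one accepting path.

A *stochastic finite automaton* (sfa) $A$ is a trim non negative weighted automaton with $\alpha\mathbf 1=1$ and $\sum_\sigma M_\sigma\mathbf 1+\eta=\mathbf 1$. Its series is a distribution $p_A$. We call $A$ *connected* if $\sum_\sigma M_\sigma$ is non zero and irreducible. We call it *positive* if all entries of $\alpha$, $\eta$ and the $M_\sigma$ are positive.

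Write $\operatorname{rad}$ for the spectral radius. A trim non negative automaton with $\operatorname{rad}(\sum M_\sigma)<1$ can be *normalised* to an sfa with the same graph and a proportional series. One conjugates by the diagonal matrix of the vector $(I-\sum M_\sigma)^{-1}\eta$ and rescales $\alpha$.

Let $A$ be connected. Let $\kappa_A<1$ be the Perron root of $\sum M_\sigma$, with positive left and right eigenvectors satisfying $\ell r=1$. The *growth function* and the *stationary series* of $A$ are

$$g_A(w)=\operatorname{rad}(M_w),\qquad s_A(w)=\ell M_w r .$$

On non empty strings $g_A$ is less than 1 and not identically zero. The numbers $\kappa_A^{-|w|}s_A(w)$ define a stationary ergodic process, emitted by the irreducible chain with labelled transitions $(M_\sigma)_{ij}r_j/(\kappa_Ar_i)$. When $A$ is a stationary hidden Markov model stopped at an independent geometric time, $p_A=(1-\kappa_A)s_A$.

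We write $\asymp$ for equality up to positive constant factors.

**Lemma 1**

Let $A$ and $B$ be connected sfa with at most $n_0$ states.

(a) Uniformly in $w$,
$$s_A(w)\asymp\|M_w\|\asymp\max_{|t|\le n_0}g_A(wt)\asymp\max_{|u|,|v|\le n_0}p_A(uwv).$$

(b) $g_A=g_B$ if and only if $s_A=s_B$.

**Proof**

(a) The first relation holds because $\ell$ and $r$ are positive. Both maxima are $O(\|M_w\|)$. For the lower bounds, take a largest entry of $M_w$ and complete it with short paths, to a cycle or to an accepting path.

(b) By (a), $g_A(x)=\lim_k s_A(x^k)^{1/k}$, which gives one direction. If $g_A=g_B$, then $s_A\asymp s_B$ by (a). Summing over $X^k$ gives $\kappa_A=\kappa_B$. The two ergodic processes are therefore mutually absolutely continuous, hence equal. ◇

A *presentation* of $p$ lists its support without repetition. The position of $w$ is its rank $\rho(w)$, with $\rho(w)=\infty$ outside the support.

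**Definition 1**

A presentation is *faithful* to $p$ if, for all strings $u,x,v,u',y,v'$ and every $\theta>1$, the following holds for all sufficiently large $k$:

$$p(ux^kv)>\theta^k\,p(u'y^kv')\ \Longrightarrow\ \rho(ux^kv)<\rho(u'y^kv').$$

For instance, an adversary may multiply each $p(w)$ by a factor $e^{o(|w|)}$ before sorting. No randomness is assumed.

**Definition 2**

A *noisy expert* lists the support of $p$ by decreasing score $\varphi(\log p(w))+\xi_w$, breaking ties with independent uniform variables. The $\xi_w$ are independent and identically distributed, and for some $K\ge1$,

$$t-t'\le\varphi(t)-\varphi(t')\le K(t-t')\quad(t\ge t'),\qquad \Pr(|\xi_w|>t)\le Ke^{-t}.$$

The expected number of scores above $-T$ is $O(e^T\sum_wp(w))=O(e^T)$, so this defines a presentation. It is faithful with probability one, since $\xi_{ux^kv}=O(\log k)$ by the Borel–Cantelli lemma. Gaussian noise, bounded noise and zero noise are all allowed. Taking $\varphi(t)=t$ and Gumbel noise gives the expert of [Hig98], by the classical correspondence described in [Yel77].

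The next lemma is our basic means of comparing two automata.

**Lemma 2**

Let $A$ and $B$ be connected sfa. If some presentation is faithful to both, then for all non empty $x,y$,

$$g_A(x)>g_A(y)\ \Longrightarrow\ g_B(x)\ge g_B(y).\tag{1}$$

If (1) holds, then $g_B=g_A^\beta$ for some $\beta>0$.

**Proof**

Let $n_0$ bound both numbers of states, and put
$$R_k(x)=\min_{|u|,|v|\le n_0}\rho(ux^kv).$$
Lemma 1(a), Gelfand's formula and faithfulness to $A$ give

$$g_A(x)>g_A(y)\ \Longrightarrow\ R_k(x)<R_k(y)\text{ for all large }k.\tag{2}$$

The same is true for $B$, and (1) follows.

Now assume (1), and recall that $g(x^i)=g(x)^i$. If $g_A(y)=0$, compare $y$ with the powers of a string $x$ having $g_A(x)>0$. This gives $g_B(y)=0$. If $g_A(x)>0=g_B(x)$, comparing $x$ with high powers of each $y$ shows that $g_B$ vanishes on all non empty strings, which is impossible. So the two functions have the same zeros.

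Elsewhere, apply (1) to all pairs $x^i,y^j$. This gives
$$\frac{\log g_B(x)}{\log g_B(y)}\le\frac{\log g_A(x)}{\log g_A(y)}.$$
Exchanging $x$ and $y$ gives equality. ◇

## 3 Learning the stationary series

We begin with a counter-example. Take the one-state automaton that emits $a$, emits $b$ or stops with probabilities $(1/2,1/4,1/4)$, and the one with probabilities $(1/4,1/16,11/16)$. They order all strings identically.

More generally, take any unambiguous sfa, for instance an sdfa. Raise all its weights to a power $\beta\ge1$ and normalise. The new distribution is proportional to $p^\beta$. It has the same faithful presentations as $p$, and each of its noisy experts is also a noisy expert for $p$. So the probabilities of sdfa cannot be learned from uncalibrated experts.

**Definition 3**

A connected sfa is *essentially unambiguous* if it has the same stationary series as some connected unambiguous sfa.

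**Theorem 1**

Let $A$ be a connected sfa with $n$ states.

(a) If $A$ is essentially unambiguous, there are connected sfa $A_\beta$, for $\beta\ge1$, with growth functions $g_A^\beta$, which all have the same faithful presentations. Their stationary series are pairwise distinct, and $s_{A_1}=s_A$.

(b) Otherwise, let $B$ be a connected sfa with $n'$ states that shares a faithful presentation with $A$. Then $g_B=g_A^{i/j}$ for integers $1\le i<n'$ and $1\le j<n$. There are thus at most $(n-1)(n'-1)$ possibilities for $s_B$.

Part (a) follows from the counter-example and Lemma 1. Part (b) needs three lemmas. The first turns a relation between growth rates into an exact relation between series.

**Lemma 3**

Let $A$ and $B$ be connected sfa with matrices $M_\sigma$ and $M'_\sigma$, and suppose $g_B=g_A^\beta$. There are non zero non negative vectors $\ell,r,\ell',r'$ such that $\ell'M'_wr'=(\ell M_wr)^\beta$ for all $w$.

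**Proof**

Let $\mathcal S$ be the closure of $\{(tM_w,t^\beta M'_w):t>0,\ w\in X^*\}$. It is a semigroup of pairs $(P,P')$ of non negative matrices. By Lemma 1(a) and continuity, on $\mathcal S$ we have
$$\operatorname{rad}P'=(\operatorname{rad}P)^\beta,\qquad\|P'\|\asymp\|P\|^\beta .$$

Choose a non zero pair whose ranks $d,d'$ have minimal sum. The pairs whose ranks are at most $d$ and $d'$ form a closed ideal $\mathcal J$, and its non zero members have exactly these ranks. Scaling to $\|P\|=1$ and using compactness, we get on $\mathcal J$

$$\|\wedge^dP\|\asymp\|P\|^d,\qquad\|\wedge^{d'}P'\|\asymp\|P'\|^{d'}.\tag{3}$$

By connectivity, we can multiply a non zero member of $\mathcal J$ by some $(M_w,M'_w)$ so that its first matrix has a positive diagonal entry. After scaling we obtain $(P,P')\in\mathcal J$ with $\operatorname{rad}P=1$.

Since $\wedge^dP$ has rank one, $(\wedge^dP)^k=\tau^{k-1}\wedge^dP$ for a scalar $\tau$. By (3) and Gelfand's formula, $|\tau|=1$. Hence $\|P^k\|\asymp1$ and $\|P'^k\|\asymp1$. The closure of the powers of $(P,P')$ is a compact semigroup avoiding zero, so it contains a non zero idempotent $(\Pi,\Pi')\in\mathcal J$.

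Let $V$ be the range of $\Pi$, and consider the matrices $Z=\Pi Q\Pi$ with $(Q,Q')\in\mathcal S$. By (3), $\|Z\|^d\asymp|\det Z_{|V}|$. Applying this to the powers of $Z$ gives $\operatorname{rad}Z=|\det Z_{|V}|^{1/d}$, which is positive unless $Z=0$. So the closure of the set of such matrices of spectral radius 1 is a compact subsemigroup of $GL(V)$, and therefore a group.

Let $E$ be the average of this group under Haar measure. It is non negative and non zero, $E^2=E$, and $EZ=ZE=E$ for every $Z$ in the group. Consequently
$$EM_wE=\operatorname{rad}(\Pi M_w\Pi)\,E .$$
Reading this at a positive entry of $E$ gives $\ell,r$ with $\ell M_wr=\operatorname{rad}(\Pi M_w\Pi)$. The same argument gives $\ell'M'_wr'=\operatorname{rad}(\Pi'M'_w\Pi')$. The pair $(\Pi M_w\Pi,\Pi'M'_w\Pi')$ lies in $\mathcal S$, and the lemma follows. ◇

The second lemma is in the spirit of Ritt's work on exponential sums [Rit29]. An *exponential polynomial* is a finite sum $\sum_\omega P_\omega(k)\omega^k$ with distinct non zero *roots* $\omega$ and non zero polynomials $P_\omega$. Its *order* is $\sum(1+\deg P_\omega)$. We use the following standard facts.

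- The expression is determined by its values at large integers.
- If these values are $O(t^k)$, all roots have modulus at most $t$. If they tend to zero, all roots have modulus less than 1.
- The exponential polynomials with roots in a finitely generated torsion-free group $\Gamma$ form a Laurent polynomial ring $\mathcal R_\Gamma$ over $\mathbb C[k]$. This is a unique factorisation domain.

A sequence is *geometric* if it has the form $c\,\omega^k$, possibly with $c=0$.

**Lemma 4**

Let $f$ be computed by a non negative automaton with $n$ states. Let $f^\beta$ have dimension at most $n'$, where $\beta>0$. For each string $z$ there is $m\ge1$ with the following property. If $(f(uz^{mk}v))_{k\ge1}$ fails to be geometric for some $u,v$, then $\beta=i/j$ with $1\le i<n'$ and $1\le j<n$.

**Proof**

Let $M_z$ and $M'_z$ be the matrices of $z$ in automata for $f$ and $f^\beta$. Choose $m\ge\max(n,n')$ so divisible that:

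- every irreducible diagonal block of $M_z^m$ is primitive or zero;
- the non zero eigenvalues of $M_z^m$ and $M_z'^m$ generate a torsion-free group $\Gamma$.

For $k\ge1$, the sequences $\mu(k)=f(uz^{mk}v)$ and $\nu(k)=\mu(k)^\beta$ belong to $\mathcal R_\Gamma$. Their orders are at most $n$ and $n'$. Assume that $\mu$ is not geometric.

Discard the states that lie on no path of $M_z^m$ from the support of $\alpha M_u$ to that of $M_v\eta$. Let $\omega_0$ be the largest Perron root of the remaining blocks. Every eigenvalue of these blocks other than $\omega_0$ has smaller modulus, and $\mu(k)\ge c\,\omega_0^k$ for large $k$. So
$$\omega_0^{-k}\mu(k)=P(k)+h(k),$$
where $P$ is a non zero polynomial and the roots of $h$ have modulus less than 1.

It follows that $\omega_0^{-\beta k}\nu(k)=P(k)^\beta+o(1)$. A sufficiently high finite difference of this sequence tends to zero. Hence it equals $Q(k)+\tilde h(k)$, where $Q$ is a non zero polynomial and the roots of $\tilde h$ have modulus less than 1. In particular $\omega_0^\beta\in\Gamma$, so $h,\tilde h\in\mathcal R_\Gamma$. Comparing growth gives $\deg Q=\beta\deg P$. This proves the lemma if $P$ is not constant.

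Otherwise rescale so that $P=Q=1$. Then $h\ne0$ and $1+\tilde h=(1+h)^\beta$ on the positive integers. Since $\Gamma$ is free abelian, it has a logarithm that is a homomorphism. We use it to regard members of $\mathcal R_\Gamma$ as entire functions. Differentiation then preserves $\mathcal R_\Gamma$ and creates no new roots. We claim that
$$W=(1+h)\tilde h'-\beta(1+\tilde h)h'$$
is zero.

Take $\theta<1$ with $h(k)=O(\theta^k)$. For $J\ge1$ put
$$D_J=1+\tilde h-\sum_{j\le J}\binom\beta jh^j .$$
This is $O(\theta^{Jk})$ on the integers, so its roots have modulus at most $\theta^J$. Direct computation gives
$$W=(J-\beta)\binom\beta Jh^Jh'+(1+h)D_J'-\beta D_Jh'.$$
All roots of $W$ therefore have modulus at most $\theta^J$. As $J$ is arbitrary, $W=0$.

The function $1+h$ has exponential type and is not a single exponential. By Hadamard's factorisation theorem it has a complex zero, of multiplicity $j$ say. It solves a linear differential equation with constant coefficients of order at most $n$, so $j<n$. Since $W=0$, the logarithmic derivative of $1+\tilde h$ is $\beta$ times that of $1+h$. Thus $1+\tilde h$ has a zero of multiplicity $i=\beta j$ at the same point, and $i<n'$ for the same reason. ◇

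The third lemma is known for rational weights [arX26], following the polynomially ambiguous case in [JMP24]. We need real weights, so we include a proof. It combines the linear hulls of [BS21] with an argument of the kind used for the Burnside problem in [MZ75].

**Lemma 5**

Let $f$ be a real series of finite dimension. Suppose that for each $z$ there is $m\ge1$ such that $(f(uz^{mk}v))_{k\ge1}$ is geometric for all $u,v$. Then $f$ is computed by an unambiguous automaton.

**Proof**

Finite unions of subspaces are the closed sets of a noetherian topology [BS21, Section 3]. Let $W_i$ be the irreducible components of the closure of the orbit $\{\alpha M_u\}$. They are finitely many subspaces, and the orbit points in $W_i$ are not covered by finitely many proper subspaces of $W_i$. Choose indices $i\cdot\sigma$ with $W_iM_\sigma\subseteq W_{i\cdot\sigma}$. Define $U_j$ similarly from $\{M_v\eta\}$, with $M_\sigma U_j\subseteq U_{\sigma\cdot j}$.

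Fix $z$, and put $Z=M_z^m$. For orbit points $x$ and $y$ we have $x(Z^2-\omega Z)y=0$, where $\omega$ is zero or a real eigenvalue of $Z$. Apply the covering property first to $y$ and then to $x$. It shows that for each $(i,j)$ a single $\omega$ works on all of $W_i\times U_j$.

Form a graph with vertices $(i,j)$ and edges $(i,\sigma\cdot j)\xrightarrow{\sigma}(i\cdot\sigma,j)$. Attach to $(i,j)$ the space
$$V_{ij}=W_i/\{x\in W_i:xU_j=0\}.$$
Each edge carries the linear map induced by $M_\sigma$. By the previous paragraph, the map $T$ of any closed path satisfies $T^{2m}=\omega T^m$ for some $m$ and $\omega$.

We claim that paths carry finitely many maps up to scalars. We use descending induction on the rank $d\ge1$. Cut a path of rank $d$ greedily into shortest non empty blocks of rank $d$, leaving a remainder that is empty or has larger rank. A block without its last edge is also empty or of larger rank. So blocks and remainders carry finitely many maps up to scalars.

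Consider the finite graph whose vertices are the images of the block maps. Its edges are the restrictions of block maps that send one image bijectively onto another. A closed path in this graph gives an invertible map with a scalar power. Up to scalars, each strongly connected component therefore generates a groupoid whose vertex groups are finitely generated torsion subgroups of $PGL_d(\mathbb R)$. These are finite by Schur's theorem. A path crosses boundedly many components, so the claim follows.

Choose $i_0,j_0$ with $\alpha\in W_{i_0}$ and $\eta\in U_{j_0}$. Every string $w$ labels exactly one path from a vertex $(i_0,\cdot)$ to a vertex $(\cdot,j_0)$. Transporting the class of $\alpha$ along it and pairing with $\eta$ gives $f(w)$. By the claim, the transported vectors lie on finitely many lines. Take these lines as states, choose a vector on each, and use the resulting scale factors as weights. This automaton is unambiguous and computes $f$. ◇

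**Proof of Theorem 1(b)**

By Lemma 2, $g_B=g_A^\beta$. Suppose that $\beta$ is not of the stated form. By Lemmas 3, 4 and 5, the series $f(w)=\ell M_wr$ of Lemma 3 is computed by a trim unambiguous automaton $U$. Taking absolute values makes its weights non negative.

For any trim non negative automaton computing $f$, the matrix of $x$ has spectral radius $\max_{u,v}\limsup_k f(ux^kv)^{1/k}$. Thus $g_A=\max_Cg_C$, where $C$ ranges over the strongly connected components of $U$.

Suppose that each $C$ has a string $x_C$ with $g_C(x_C)<g_A(x_C)$. Concatenate the strings $x_C^k$, inserting strings of length at most $n$ that link largest entries of the matrices $M_{x_C}^k$ into a cycle of $A$. The resulting string $w_k$ satisfies $g_A(w_k)\ge c\prod_Cg_A(x_C)^k$. By submultiplicativity of norms, every $g_C(w_k)$ is exponentially smaller than this product. This is a contradiction.

So some component has $g_C=g_A$. Give it one initial and one final state. It remains unambiguous, and it can be normalised because $f$ is summable. By Lemma 1(b), $A$ is essentially unambiguous, contrary to the hypothesis. Finally, $\beta$ determines $s_B$ by Lemma 1(b). ◇

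Some exponents always remain, since products of automata compute $p^2,p^3,\dots$ For almost all targets these cost more states.

**Definition 4**

An sfa with $n\ge2$ states is *generic* if all its matrices $M_\sigma$ are invertible and there are two letters $a,b$ such that:

- the $n$ eigenvalues of $M_a$ are multiplicatively independent (hence distinct);
- in an eigenbasis of $M_a$, the matrix $M_b$ has no zero entry.

For $n\ge2$ and $|X|\ge2$, Lebesgue almost every sfa is positive and generic. Indeed, take a multiplicative relation, clear denominators and multiply over all orderings of the eigenvalues. This gives a polynomial equation in the entries of $M_a$, which fails at a diagonal matrix of distinct primes. There are countably many relations. For fixed $M_a$, the second condition excludes finitely many proper subspaces of matrices $M_b$.

**Proposition 1**

Let $A$ be generic with $n$ states, and let $f(w)=\ell M_wr$ with $\ell,r$ non zero and non negative. Then $f$ has dimension $n$. For every positive $\beta\ne1$, the dimension of $f^\beta$ exceeds $n$, and it is infinite unless $\beta$ is an integer.

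**Proof**

Work in an eigenbasis of $M_a$, with eigenvalues $\omega_1,\dots,\omega_n$. Each coordinate of $\ell M_a^kM_b$ is a non zero exponential polynomial in $k$, with roots in the free abelian group generated by the $\omega_s$. Their product is non zero. So some vector $\ell M_u$ has no zero coordinate, and likewise some $M_vr$. Then
$$f(ua^kv)=\sum_{s=1}^nc_s\omega_s^k,\qquad\text{all }c_s\ne0 .$$
In particular $f$ has dimension $n$.

Suppose that $f^\beta$ has finite dimension. Apply Lemma 4 with $z=a$, and keep the notation $m,\Gamma,\mu,\nu$ of its proof. Since $\mu$ is not geometric, $\beta=i/j$ in lowest terms, and $\nu^j=\mu^i$ in $\mathcal R_\Gamma$.

By independence, there is a homomorphism $\chi:\Gamma\to\mathbb Q$ with $\chi(\omega_1^m)=1$ and $\chi(\omega_s^m)=0$ for $s>1$. The derivation $P(k)\omega^k\mapsto\chi(\omega)P(k)\omega^k$ sends $\mu$ to a unit, so $\mu$ is square-free. It is not itself a unit, since it has $n\ge2$ terms. Unique factorisation now gives $j=1$.

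If $i\ge2$, consider the roots of $\mu^i$ at which $\chi$ equals $i$, $i-1$ and $0$. There are respectively one, $n-1$ and at least one of them. So $\nu$ has order greater than $n$. ◇

This also shows that the bounds on $i$ and $j$ in Theorem 1(b) are attained. For a positive generic two-state sfa, $p^j$ is computed by the $j$-th symmetric power, which has $j+1$ states. Its normalisation is not essentially unambiguous, by Theorem 1(a), Lemma 3 and Proposition 1. It orders strings as $p^i$ does.

Let $\mathcal C(n,\gamma)$ be the set of $n$-state sfa in which the transitions of probability at least $\gamma$ form a strongly connected graph, and some state stops with probability at least $\gamma$. For rational $\gamma>0$ this is a finite union of compact rational polytopes.

**Theorem 2**

Let $A$ be a connected generic sfa with $n$ states.

(a) If a connected sfa $B$ with at most $n$ states shares a faithful presentation with $A$, then $s_B=s_A$.

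(b) There is an algorithm with the following property. Given $n$, a rational $\gamma>0$ with $A\in\mathcal C(n,\gamma)$, and any faithful presentation of $p_A$, its outputs converge in total variation to $(1-\kappa_A)s_A$.

**Proof**

(a) Lemmas 2 and 3 and Proposition 1 give $\beta=1$, and Lemma 1(b) concludes. Only property (1) is used.

(b) Use $R_k$ with $n_0=n$. After $N$ strings, say that $x$ *beats* $y$ if $R_k(x)<R_k(y)$ for the largest $k$ at which one of these two ranks has been observed. If there is no such $k$, neither beats the other. By (2), if $g_A(x)>g_A(y)$ then $x$ beats $y$ for all large $N$.

Enumerate the pairs $(x_t,y_t)$ of non empty strings. Choose $B_N\in\mathcal C(n,\gamma)$ minimising, to within $1/N$, the computable continuous cost
$$\sum_{t\le N,\ x_t\text{ beats }y_t}2^{-t}\max\{0,\,g_B(y_t)-g_B(x_t)\},$$
and output $(1-\kappa_{B_N})s_{B_N}$.

The cost of $A$ tends to zero by dominated convergence. Hence every limit point $B$ of the $B_N$ satisfies (1), so $s_B=s_A$. By compactness and continuity the outputs converge pointwise. As they and their limit are distributions, they converge in total variation. ◇

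## 4 Learning the distribution

Faithfulness alone cannot give more. For positive $A$ we have $p_A\asymp s_A$, so positive automata with the same stationary series have the same faithful presentations. Moreover, any finite reordering of a faithful presentation is faithful, so no rate of convergence is possible. Both limitations disappear for noisy experts.

Fix a *level* $L$. A *frame* is a pair $\pi=(u,v)$ with $|u|,|v|\le L$, and we write $\pi[x]=uxv$. Following [Hig98], we count precedences between strings that share a factor. Write $\pi\succ\pi'$ if

$$\frac{|\{x\in X^L:\rho(\pi[x])<\rho(\pi'[x])\}|}{|X|^L}>\frac12+2^{-L/4}.$$

An sfa $B$ is *compatible* if, whenever $\pi\succ\pi'$, there is some $x\in X^L$ with $p_B(\pi[x])>p_B(\pi'[x])$. Let $\mathcal A(n',\gamma)$ be the set of $n'$-state sfa all of whose entries are at least $\gamma$.

**Algorithm learn-from-order**

```
input  : the first N strings of a presentation
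output : an sfa
begin
  L ← the largest integer such that all strings
      of length at most 3L have appeared (1 if there is no such L ≥ 1)
  compute the relation ≻ at level L
  for n' = 1 to log L do
    for m = 2 to log L do
      if A(n', 1/m) contains a compatible automaton then
        return such an automaton
      end if
    end for
  end for
  return an arbitrary sfa
end algorithm
```

Compatibility is a Boolean combination of $N^{O(1)}$ polynomial inequalities of degree $O(L)$ in $O(n'^2|X|)$ unknowns. For a fixed number of unknowns, such a system can be decided, and an algebraic solution produced, in polynomial time [BPR96].

**Theorem 3**

Let $A$ be a positive generic sfa with $n$ states, presented by a noisy expert. There is a constant $C$, depending on $A$ and on the expert, such that for every $0<\varepsilon\le1/2$ the following holds with probability at least $1-\varepsilon$.

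For all $N\ge\varepsilon^{-C}$, learn-from-order returns an sfa $B$ with $n$ states such that
$$\sum_w|p_B(w)-p_A(w)|\le\varepsilon .$$
It does so in time polynomial in the total length of the sample, with degree depending on $n$ and $|X|$.

In particular the outputs converge to $p_A$ with probability one.

Fix $A$ and the expert. From now on, $c$ and $C$ denote positive constants depending only on them, which may change from line to line. We first check that the relation $\succ$ is reliable.

**Lemma 6**

With probability at least $1-Ce^{-L}$, the following hold at level $L$.

(i) $A$ is compatible.

(ii) If $\log p_A(\pi[x])-\log p_A(\pi'[x])\ge C2^{-L/4}$ for all $x\in X^L$, then $\pi\succ\pi'$.

(iii) All strings of length at most $3L$ are among the first $e^{CL}$.

**Proof**

We may assume that $L$ is large. If $p_A(w)\le p_A(w')$, then $w$ precedes $w'$ with probability at most $1/2$.

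If $\log p_A(w)-\log p_A(w')\ge t$, where $0<t\le1$, symmetry shows that this probability is at least
$$\tfrac12+\tfrac12\Pr(|\xi_w-\xi_{w'}|<t)\ge\tfrac12+ct .$$
For the last inequality, cover an interval carrying half the law of $\xi$ by $O(1/t)$ disjoint half-open intervals of length $t$, and apply Cauchy–Schwarz.

For fixed $\pi,\pi'$, each string occurs in at most two of the pairs $(\pi[x],\pi'[x])$. By the bounded differences inequality [McD89], the fraction defining $\succ$ deviates from its mean by $2^{-L/4}$ or more with probability at most $2\exp(-2^{L/2}/4)$. There are $e^{O(L)}$ pairs of frames. A union bound gives (i) and (ii).

Since $A$ is positive, for a suitable $C$ all strings of length at most $3L$ have score above $-CL$, except with probability $e^{-L}$. The expected number of scores above $-CL$ is $O(e^{CL})$. Markov's inequality gives (iii). ◇

The rest of the argument is deterministic. For a positive sfa $B=(\alpha,(M_\sigma),\eta)$, now let $\ell,r$ be the Perron vectors of the single matrix $M_a$, with $\ell r=1$. Put

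$$F_B(w)=\log\ell M_wr,\qquad I_B(w)=\log\frac{\alpha M_wr}{\alpha r},\qquad T_B(w)=\log\frac{\ell M_w\eta}{\ell\eta}.$$

All three vanish at $\lambda$. A *form* of size $q$ and height $h$ is an expression

$$\Phi=I(u)-I(u')+T(v)-T(v')+\sum_{i=1}^q\bigl(F(w_i)-F(w_i')\bigr)$$

in which all strings have length at most $h$. Its value in $B$ is written $\Phi_B$.

We shall see that the expert reveals the signs of forms. To turn signs into numbers we need a finely graduated ruler, like the standard sequences of measurement theory [K&al71]. A generic automaton supplies one. The proof is the familiar argument that a sum of enough Cantor sets fills an interval [CHM97].

**Lemma 7**

For every $R>0$ there are $q$, $C_R$ and $\theta<1$ with the following property. For all $h\ge1$ and $|t|\le R$, some form $\Phi^t$ of size $q$ and height $h$, containing only $F$-terms, satisfies
$$|\Phi^t_A-t|\le C_R\theta^h .$$

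**Proof**

Let $Y_x$ be the closure of $\{F_A(wxb)-F_A(wx):w\in X^*\}$, and let $J_x$ be its convex hull. The choices $w=\lambda$ and $w=a$ give the same value, so $Y_x=\bigcup_\sigma Y_{\sigma x}$.

Let $P_x$ and $Q_x$ be the vectors $M_xM_br$ and $M_xr$, scaled so that $\ell P_x=\ell Q_x=1$. Let $y$ range over the vectors $\ell M_w$, scaled to norm 1. By positivity, all these vectors have entries between two positive constants. The vectors $y$ span $\mathbb R^n$, by Proposition 1. The set $Y_x$ is a translate of the closure of $\{\log(yP_x/yQ_x)\}$, which contains 0. It follows that
$$|J_x|\asymp\|P_x-Q_x\| .$$

By genericity $P_\lambda\ne Q_\lambda$. Since $M_\sigma$ is positive and invertible, the map $P\mapsto M_\sigma P/\ell M_\sigma P$ is bi-Lipschitz on the simplex $\{P\ge0:\ell P=1\}$. Together with Birkhoff's contraction theorem [Sen81], this gives $c_0\in(0,1]$ and $\theta<1$ such that
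$$|J_{\sigma x}|\ge c_0|J_x|>0,\qquad|J_x|\le C\theta^{|x|}.$$

Choose $m\ge1+1/c_0$ with $m|J_\lambda|\ge R$, and let $t\in mJ_\lambda$. Start from $x_1=\dots=x_m=\lambda$. We maintain two properties: $t\in\sum_iJ_{x_i}$, and each $J_{x_i}$ is at least $c_0$ times as long as the longest.

Take a longest interval $J_{x_i}$. If $|x_i|=h-1$, stop. Otherwise, note that the sum $S$ of the other intervals is at least as long as $J_{x_i}$. Hence $t\in e+S$ for an endpoint $e$ of $J_{x_i}$. This endpoint lies in some $Y_{\sigma x_i}$. Replacing $x_i$ by $\sigma x_i$ preserves both properties.

When the process stops, all intervals have length $O(\theta^h)$. So $\sum_i(F_A(x_ib)-F_A(x_i))$ is within $O(m\theta^h)$ of $t$. Every number in $[-R,R]$ is a difference of two points of $mJ_\lambda$, so we may take $q=2m$. ◇

We next fix a finite set of strings that witnesses Proposition 1. Let $f=e^{F_A}$. Each minor of the Hankel matrix of $f^\beta$ is a real exponential sum in $\beta$, so it either vanishes identically or has finitely many real zeros. By Proposition 1 we can therefore choose:

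- finitely many minors of size $n$ with no common zero in $(0,\infty)$;
- finitely many minors of size $n+1$ whose only common zero in $(0,\infty)$ is 1.

Let $G_0$ and $G_1$ be the respective sums of their squares. A non zero real exponential sum has zeros of finite order and decays at most exponentially. So for $\beta>0$,

$$G_0(\beta)\ge c\,(\beta e^{-\beta})^C,\qquad G_1(\beta)\ge c\,(|\beta-1|\,\beta e^{-\beta})^C.\tag{4}$$

Choose also $u_1,\dots,u_n$ and $v_1,\dots,v_n$ such that the matrix $(f(u_iv_j))$ is invertible. Let $D$ bound the lengths of the strings $u_i\sigma v_j$ and of all strings occurring in the chosen minors.

**Lemma 8**

There are $c,C$ with the following property. Assume (ii) of Lemma 6 at level $L$. Let $B\in\mathcal A(n',\gamma)$ be compatible, where $n'\le n$ and $\gamma\le1/2$, and suppose that
$$\Delta:=\gamma^{-C}e^{-c\gamma L}\le1 .$$
Then $n'=n$, and $F_B,I_B,T_B$ are within $\Delta$ of $F_A,I_A,T_A$ on all strings of length at most $D$.

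**Proof**

Let $R\ge1$ bound $|F_A|,|I_A|,|T_A|$ on these strings, and take $q$ from Lemma 7. Choose an integer $q_1$ with $q_1|F_A(a)|\ge R+2$. Put
$$q_0=4q+q_1,\qquad h=\lfloor L/(2q_0+2)\rfloor .$$
All forms below have height $h$ and size at most $q_0$. We pad them with empty strings to size $q_0$. Note that
$$\log\gamma\le F_B(a)=\log g_B(a)\le-\gamma .$$

*Step 1: signs are preserved.* The matrix $M_a$ of $B$ has entries in $[\gamma,1]$. By Birkhoff's theorem, it has projective diameter at most $2\log(1/\gamma)$ and contracts Hilbert's metric by a factor at most $e^{-\gamma}$. Compare row $i$ of $M_a^h$, divided by $g_B(a)^hr_i$, with $\ell$. Both have product 1 with $r$, so
$$\left|\log\frac{(M_a^h)_{ij}}{g_B(a)^h\,r_i\ell_j}\right|\le2\log(1/\gamma)\,e^{-\gamma(h-1)}.$$

Given a form $\Phi$, consider the frame
$$\pi=(u\,a^hw_1a^h\cdots w_{q_0}a^h,\ \ a^hv),$$
and define $\pi'$ similarly from the primed strings. Replace each displayed block $M_a^h$ by $g_B(a)^hr\ell$. The terms involving $x$ cancel, and uniformly in $x$ we get
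$$\log p_B(\pi[x])-\log p_B(\pi'[x])=\Phi_B+O(\gamma^{-1}e^{-\gamma h}).$$
The same holds for $A$, with error $O(e^{-ch})$.

Put $\delta=C\gamma^{-1}e^{-c\gamma L}$. For suitable constants, property (ii) and compatibility give

$$\Phi_A\ge\delta\ \Longrightarrow\ \Phi_B\ge-\delta,\tag{5}$$

and the forms of Lemma 7 satisfy $|\Phi_A^t-t|\le\delta$. By the choice of constants in the statement, we may assume that $h\ge D$ and that $\delta$ is smaller than any fixed power of $\gamma$ needed below.

*Step 2: small values stay small.* Put $\psi(t)=\Phi^t_B$. Applying (5) to $-q_1F(a)\pm\Phi^t$ gives $|\psi(t)|\le C/\gamma$. For $12\delta\le t\le R$, applying it to $\Phi^t-2\Phi^{t/3}$ gives
$$2\psi(t/3)\le\psi(t)+\delta .$$
Iterate from $t=R$ down to $t_0=3^{-j}R\in[5\delta,15\delta)$. Since $2^{-j}\le3^{-j/2}$, we obtain
$$\psi(t_0)+\delta\le\zeta:=C\sqrt\delta/\gamma .$$
Now let $\Phi$ have size at most $3q$. Applying (5) to $\Phi^{t_0}\pm\Phi$ yields

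$$|\Phi_A|\le3\delta\ \Longrightarrow\ |\Phi_B|\le\zeta.\tag{6}$$

*Step 3: the two scales are proportional.* By (6), $|\psi(s+t)-\psi(s)-\psi(t)|\le\zeta$ whenever $s,t,s+t\in[-R,R]$. We use the standard stability argument for additive functions.

Put $\beta=\psi(R)/R$ and $d(t)=\psi(t)-\beta t$. On $[0,R/2]$ we have $|2d(t)-d(2t)|\le\zeta$. On $[R/2,R]$ we have $|d(t)+d(R-t)|\le\zeta$. So the finite number $d^*=\sup_{[0,R]}|d|$ satisfies $d^*\le(d^*+\zeta)/2+\zeta$, that is $d^*\le3\zeta$. Taking $s=-t$ extends the bound $O(\zeta)$ to $[-R,0]$.

Apply (6) to $F(w)-\Phi^t$ with $t=F_A(w)$, and similarly for $I$ and $T$. For $|w|\le D$ this gives

$$(F_B,I_B,T_B)(w)=\beta\,(F_A,I_A,T_A)(w)+O(\zeta).\tag{7}$$

Taking $w=a$ shows that $c\gamma\le\beta\le C\log(1/\gamma)$.

*Step 4: the exponent is close to 1.* For $|w|\le D$, we have $f(w)^\beta\le\gamma^{-C}$ and, by (7), $e^{F_B(w)}=f(w)^\beta(1+O(\zeta))$. The Hankel matrix of $e^{F_B}$ has rank at most $n'$.

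If $n'<n$, it follows that $G_0(\beta)\le\gamma^{-C}\zeta^2$. But (4) gives $G_0(\beta)\ge\gamma^C$, which is a contradiction for $\delta$ as small as we assumed. So $n'=n$.

In the same way $G_1(\beta)\le\gamma^{-C}\zeta^2$, and (4) gives $|\beta-1|\le\gamma^{-C}\zeta^c$. Substituting into (7) proves the lemma. ◇

**Convergence of the algorithm (proof of Theorem 3)**

Let $L_0$ be a sufficiently large multiple of $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, the conclusions of Lemma 6 hold at all levels $L\ge L_0$. Assume that they do. By (iii), for $N\ge e^{CL_0}$ the algorithm works at such a level.

Fix an integer $m_A$ with $A\in\mathcal A(n,1/m_A)$. For $L$ large we have $n,m_A\le\log L$, so by (i) the search stops with $n'\le n$. This gives the bound on the running time.

The hypothesis $\Delta\le1$ of Lemma 8 holds for all $\gamma\in[1/\log L,1/2]$ when $L$ is large. Hence the search stops with $n'=n$, and then with $m\le m_A$. Apply Lemma 8 again with the constant $\gamma=1/m_A$. The functions $F,I,T$ of the output $B$ agree with those of $A$ to within $Ce^{-cL}$ on strings of length at most $D$.

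We finish with the usual reconstruction from a Hankel block, as in [HKZ12]. For either automaton put
$$H=(e^{F(u_iv_j)})_{ij},\quad H_\sigma=(e^{F(u_i\sigma v_j)})_{ij},\quad y=(e^{I(v_j)})_j,\quad z=(e^{T(u_i)})_i,$$
and $Z=(\alpha r)(\ell\eta)$. The matrix $H$ is invertible for $A$, so for large $L$ it is also invertible for $B$, with bounded inverse.

Let $U$ have rows $\ell M_{u_i}$ and let $V$ have columns $M_{v_j}r$. Then $H=UV$ and $H_\sigma=UM_\sigma V$. Therefore
$$p(\sigma_1\cdots\sigma_k)/Z=yH^{-1}(H_{\sigma_1}H^{-1})\cdots(H_{\sigma_k}H^{-1})\,z .$$
Comparing this formula for the two automata gives
$$|p_B(w)/Z_B-p_A(w)/Z_A|\le C^{|w|+1}e^{-cL}.$$

The number $Z$ lies between two positive constants on the compact set $\mathcal A(n,\gamma)$. Both distributions give mass at most $(1-\gamma)^k$ to strings longer than $k$. Hence
$$\sum_w|p_B(w)/Z_B-p_A(w)/Z_A|\le C^{k+1}e^{-cL}+C(1-\gamma)^k .$$
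Taking $k$ to be a small multiple of $L$ makes the right side at most $Ce^{-cL}$. Since both distributions sum to 1, the same bound holds for $|1/Z_B-1/Z_A|$. Thus $\sum_w|p_B(w)-p_A(w)|\le Ce^{-cL}\le\varepsilon$. ◇

## Conclusion

The expert of [Hig98] need not be calibrated. For almost every stochastic automaton with at least two states and two letters, one list from a noisy expert determines the distribution, and polynomially many strings in $1/\varepsilon$ approximate it. The usual roles of the two kinds of automata are reversed. Deterministic automata, normally the easy case, leave a continuum of candidates. A generic non deterministic automaton provides both a ruler (Lemma 7) and a unit of measurement (Proposition 1).

Several questions remain open. First, the exponent in Theorem 3 depends on the target, and we do not obtain a bound polynomial in the number of states. It would be useful to find conditions giving one, together with a practical replacement for the semialgebraic search. Second, Theorem 3 requires positive automata, whereas Theorem 2 requires only connected ones, and we do not know whether the polynomial rate extends. Finally, one may ask whether ambiguity fixes the exponent in the same way for stochastic context-free grammars.
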